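\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}

\title{Sparse Activation Does Not Reduce the Work of SGD:\\ Tight Lower Bounds for Learning Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse activation makes each step of neural network training cheaper, but the cost of training also depends on the number of steps. Qin, Song and Yang proposed to learn even polynomials of coefficient norm $M$ to error $\epsilon$ in $O(M^2/\epsilon^2)$ SGD steps while only a polynomially small fraction of the neurons fire. We show that in the tangent kernel regime of their analysis, no architecture can do this. If each parameter is active on at most a fraction $p$ of the inputs, SGD needs $\wt\Omega(M^2/(p\epsilon^2))$ examples, for every width, depth, gating rule and constant step size. Shifted ReLU attains this bound. It follows that training processes $\wt\Omega(M^4/\epsilon^4)$ pairs of an example and an active parameter, which a dense network already achieves. The latter bound also holds with feature learning and any optimizer, provided that the method relies only on the unbiasedness and second moments of the gradient coordinates.
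\end{abstract}

\section{Introduction}

Large neural networks are expensive to train. A popular remedy is to let each example use only a few of the parameters, as in mixtures of experts \cite{smm17}, hash layers \cite{rssw21} and networks with shifted ReLU activation \cite{syz21}. The saving in one iteration is clear. It is less clear whether the saving survives when the network must reach a given test error.

Daniely \cite{d20} proved that SGD on a two-layer ReLU network learns even polynomials of coefficient norm $M$ to error $\epsilon$ in $O(M^2/\epsilon^2)$ iterations. For well-spread inputs he needs $\wt O(M^2/\epsilon^2)$ parameters, so the total work is $\wt O(M^4/\epsilon^4)$. Qin, Song and Yang \cite{qsy23} shift the ReLU so that only about $m^{4/5}$ of the $m$ neurons fire, and find those neurons by half-space reporting. Their main theorem keeps Daniely's width and number of iterations.

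Known lower bounds say that a kernel method needs $\wt\Omega(M^2/\epsilon^2)$ examples, and as many parameters \emph{in total} \cite{gmmm21,kms20}. These bounds multiply for a dense network. For a sparse network they do not, and they leave room for work as small as $M^2/\epsilon^2$. This leads to the following question.
\begin{center}
{\it Can any rule for activating parameters reduce the total work of SGD,\\ if the active parameters are identified for free?}
\end{center}

Up to logarithmic factors, the answer is no. Our contributions are as follows.
\begin{itemize}
\item For every architecture in the tangent kernel regime, activation density $p$ multiplies the required number of examples by $1/p$. The total work is $\wt\Omega(M^4/\epsilon^4)$.
\item The same work bound holds for learned features, learned routers and arbitrary optimizers, in a stochastic gradient oracle model.
\item Both bounds are tight. The iteration bound of \cite{qsy23} is too small by a factor $\wt\Theta(m^{1/5})$ in the regime of its proof, and we give a corrected statement.
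\end{itemize}

\subsection{Our Results}

We begin with the learning problem of \cite{d20,qsy23}. Throughout, $c\ge2$ is an even constant.

\begin{definition}[Distributions and benchmark]
A distribution $\D$ on $\mathbb S^{d-1}\times\R$ is $R$-bounded if $\E\langle u,x\rangle^2\le R^2/d$ for all unit $u$. The class $\mathcal P_c^M$ consists of the even polynomials $\sum_\alpha a_\alpha x^\alpha$ of degree at most $c$ with $\sum_\alpha a_\alpha^2\le M^2$. For a loss $\ell$, let $\mathcal L_\D(f)=\E\,\ell(f(x),y)$. The excess loss of $f$ is $\mathcal L_\D(f)-\inf_{P\in\mathcal P_c^M}\mathcal L_\D(P)$.
\end{definition}

Next, we define the training procedure.

\begin{definition}[SGD on a feature map]\label{def:sgd}
Let $\phi:\mathbb S^{d-1}\to\R^D$ be any map, and write $f_v=\langle v,\phi(\cdot)\rangle$. SGD starts from $v_0=0$. For $t\in[T]$, it draws $b$ fresh examples and sets
\[
v_t=v_{t-1}-\eta g_t,\qquad g_t=\frac1b\sum_{i=1}^b\ell'(f_{v_{t-1}}(x_{t,i}),y_{t,i})\,\phi(x_{t,i}).
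\]
It returns $f_{v_t}$ for a uniformly random $t\in\{0,\dots,T\}$. We write $n=bT$.
\end{definition}

Taking $\phi(x)$ to be the gradient of a network at an initialization with zero output gives tangent kernel training, for any depth and gating rule. The definition also covers training a last layer or an embedding table on top of frozen features.

We measure sparsity on a Boolean cube. Let $s$ be the largest power of two with $s^{c/2}\log^{c+1}s\le M/\epsilon$. For any $d\ge s$, put
\[
X=\{\pm s^{-1/2}\}^s\times\{0\}^{d-s},\qquad R=\sqrt{d/s},\qquad N=\binom sc=\wt\Theta(M^2/\epsilon^2).
\]
All lower bounds use these parameters, with $M/\epsilon\to\infty$. The choice $d=s$ gives $R=1$.

\begin{definition}[Density and work]\label{def:density}
Let $p_j=\Pr_{x\in X}[\phi_j(x)\ne0]$, and let $k=\sum_jp_j$ be the mean number of active parameters. We say that $\phi$ has density $p$ if $p_j\le p$ for all but at most $N/100$ coordinates. The work of SGD is $W=n(k+1)$.
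\end{definition}

The exceptional coordinates allow for a shared dense component. We can now state the main result.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that
\begin{itemize}
\item $\phi$ is any feature map, of any dimension, with density $p\in[1/N,1]$,
\item $\ell(\hat y,y)=|\hat y-y|$, and $\eta$, $b$, $T$ are arbitrary,
\item SGD has expected excess loss $O(\epsilon)$ on every $R$-bounded distribution.
\end{itemize}
Then
\[
bT=\wt\Omega\Big(\frac{M^2}{p\,\epsilon^2}\Big)\qquad\text{and}\qquad W=\wt\Omega\Big(\frac{M^4}{\epsilon^4}\Big).
\]
\end{theorem}

Every map has density $1$, so the bound on $W$ assumes nothing about $\phi$. Remark~\ref{rem:random} covers random feature maps.

As in \cite{d20,qsy23}, one step size must serve all $R$-bounded distributions in Theorem~\ref{thm:main}. For the squared loss we can let both $\phi$ and $\eta$ be tuned to the input distribution. We use the distributions $\D_\theta$ of Definition~\ref{def:hard}. Their inputs are uniform on $X$, and their labels are a polynomial in $\mathcal P_c^M$ plus noise of size $\wt\Theta(\epsilon)$.

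\begin{theorem}[Tuned step size]\label{thm:square}
Let $\ell(\hat y,y)=\frac12(\hat y-y)^2$, let $\phi$ have density $p\in[1/N,1]$, and let $\eta,b,T$ be arbitrary. If SGD has expected excess loss $O(\epsilon^2)$ on every $\D_\theta$, then
\[
bT=\wt\Omega\Big(N+\frac Np\min\Big\{1,\frac Nk\Big\}\Big)\qquad\text{and}\qquad W=\wt\Omega(N^2).
\]
\end{theorem}

This trade-off is tight for $k\ge N$ (Proposition~\ref{prop:hash}).

To go beyond fixed features, we treat each gradient coordinate as a query.

\begin{definition}[Gradient oracle]\label{def:oracle}
A query is a pair $(\psi,b)$, where $b\in\mathbb N$ and $\psi(x,y)$ is a function whose nonzero values have magnitude in $[2^{-N},2^N]$. A valid oracle returns a random number which, given the past, has mean $\E\psi$ and variance at most $\E\psi^2/b$. The work of the query is $b\Pr[\psi\ne0]$.
\end{definition}

A training step of any network makes one query per parameter, namely the partial derivative of the loss at the current weights. The minibatch average is a valid answer. The work is the expected number of nonzero terms in that average.

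\begin{theorem}[Adaptive training]\label{thm:oracle}
Consider any algorithm that makes adaptive queries whose batch sizes sum to at most $N^{O(1)}$. Suppose that it has expected excess absolute loss $O(\epsilon)$ for every $\D_\theta$ and every valid oracle. Then, for some $\D_\theta$ and some valid oracle, its expected total work is $\wt\Omega(M^4/\epsilon^4)$.
\end{theorem}

Finally, we specialize to shifted ReLU.

\begin{definition}[Shifted ReLU features]\label{def:relu}
Given $m$ and $b_0$, draw independent $w_1,\dots,w_m\sim\mathcal N(0,I_d)$. Let $p_0=\Pr[\mathcal N(0,1)>b_0]$. The map $\phi(x)$ consists of the blocks $m^{-1/2}\mathbf 1[\langle w_r,x\rangle>b_0]\,x$ for $r\in[m]$, and one coordinate equal to $\sqrt{p_0}$.
\end{definition}

Up to scaling, the blocks form the linear model to which \cite[Lemma 5.3]{qsy23} reduces training when the output weights are large. The last coordinate is an output bias. The next corollary holds with or without it.

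\begin{corollary}[Iterations for shifted ReLU]\label{cor:relu}
Let $m\le N^5$ and $b_0=\sqrt{0.4\log(2m)}$. If SGD on shifted ReLU features has expected excess absolute loss $O(\epsilon)$ on every $R$-bounded distribution, then
\[
bT=\wt\Omega\big(m^{1/5}N+N^{6/5-1/(5c)}\big).
\]
If $m=\wt O(M^2R^2/(d\epsilon^2))$, the same holds for excess squared loss $O(\epsilon^2)$ on every $\D_\theta$.
\end{corollary}

With $b=1$, this rules out the bound $T=O(M^2/\epsilon^2)$ of \cite[Theorem 1.5]{qsy23} in the regime of its proof. The convergence analysis there treats $b_0$ as a constant, while the running time analysis lets it grow with $m$. The corollary makes no claim about small output weights. The following guarantee does hold.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $\ell$ be convex and $1$-Lipschitz, and let $b_0$ exceed a constant depending on $c$. For all $d,R,M,\epsilon$, there is a choice of $\eta$ and
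\[
m=O\Big(1+\frac{M^2R^2\log^c(1/p_0)}{p_0\,d\,\epsilon^2}\Big),\qquad T=O\Big(1+\frac{M^2}{p_0\,\epsilon^2}\Big)
\]
such that SGD on shifted ReLU features has expected excess loss at most $\epsilon$, for every $R$-bounded distribution and every batch size. This remains true if the gradients come from any valid oracle.
\end{theorem}

For the shift of \cite{qsy23}, this gives $m=\wt O((M^2R^2/(d\epsilon^2))^{5/4})$ and $T=\wt O(m^{1/5}M^2/\epsilon^2)$. For a constant shift and $b=1$, the work on $X$ is $\wt O(M^4/\epsilon^4)$. So Theorems~\ref{thm:main} and~\ref{thm:oracle} are tight up to logarithmic factors.

\paragraph{Roadmap.} Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:prelim} defines the hard distributions and states two tools. Section~\ref{sec:related} discusses related work. Sections~\ref{sec:sgd} and~\ref{sec:oracle} prove the lower bounds, and Section~\ref{sec:tight} proves that they are tight. Section~\ref{sec:conclusion} concludes.

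\section{Technical Overview}\label{sec:overview}

All the lower bounds use one property of sparse functions. A function supported on a fraction $p$ of the cube has at most a fraction $\wt O(p)$ of its squared norm in degree $c$. This holds for every support, so the gating rule plays no role.

Sparse features must therefore have large weights in order to represent a random polynomial. SGD could reach such weights quickly with a large step size, and our main task is to exclude this. For Theorem~\ref{thm:main}, we run SGD on a second distribution, supported on $s$ orthogonal points. There, training error is bounded by test error, and this forces $\eta\,\E\|\phi(x)\|^2\le b$.

For Theorem~\ref{thm:square}, no such restriction holds, and much larger steps can succeed. We instead bound the bias and variance of SGD by two spectral functions of the kernel. Convexity converts the variance bound into a constraint on the norms of the individual features.

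For Theorem~\ref{thm:oracle}, the oracle estimates each coordinate from fresh examples and rounds each value at random to a power of two. A nonzero rounded value carries only polylogarithmic Fisher information about the target. Learning requires $N^2$ in total.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} Logarithms are natural, constants may depend on $c$, and $\wt O,\wt\Omega$ hide powers of $\log(M/\epsilon)$. We write $\|\cdot\|$ for the Euclidean norm. For functions on $X$, the norms $\|\cdot\|_q$ and the inner product refer to the uniform distribution. The characters $\chi_U(x)=\prod_{i\in U}\sqrt s\,x_i$, for $U\subseteq[s]$, are orthonormal. Let $\chi=(\chi_S)_{|S|=c}$, and let $\Pi$ be the orthogonal projection onto the span of these $N$ functions. We identify $P_\theta=\langle\theta,\chi\rangle$ with $\theta\in\R^N$.

\subsection{The Hard Distributions}

\begin{definition}[Hard distributions]\label{def:hard}
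Let $\lambda=\epsilon\log^{c+1}s$. Let $z$ be independent of $x$, with the logistic density $e^{-z}/(1+e^{-z})^2$.
\begin{itemize}
\item For $\theta\in[-N^{-1/2},N^{-1/2}]^N$, the distribution $\D_\theta$ has $x$ uniform on $X$ and $y=\lambda(P_\theta(x)+z)$.
\item For $a\in\{\pm1\}^s$, multiply column $i$ of a fixed $s\times s$ Hadamard matrix by $a_i/\sqrt s$. The rows, padded with zeros, form a set $X_a\subseteq X$. The distribution $\D'_a$ has $x$ uniform on $X_a$ and $y=\lambda z$.
\end{itemize}
We draw $a$ uniformly. We draw the numbers $\sqrt N\theta_S$ independently, with density $\cos^2(\pi u/2)$ on $[-1,1]$.
\end{definition}

All these distributions are $R$-bounded. We have $\|\theta\|\le1$ and $\E\,\theta\theta^\top=(\nu/N)I$, where $\nu=1/3-2/\pi^2>0$. The polynomial $\lambda P_\theta$ has coefficient norm at most $\lambda s^{c/2}\le M$. So for both losses the optimal predictor, $\lambda P_\theta$ or $0$, lies in $\mathcal P_c^M$.

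Dividing labels and predictors by $\lambda$ changes only the step size. Whenever we use these distributions, we therefore normalize to
\[
\lambda=1,\qquad \epsilon=\log^{-c-1}s .
\]
We have $\E|u-z|-\E|z|=2\log\cosh(u/2)$. By Jensen's inequality, expected excess absolute loss $O(\epsilon)$ on these distributions implies that the output $f$ satisfies
\begin{equation}\label{eq:l1}
\E\|f-P_\theta\|_1=O(\sqrt\epsilon)\ \text{ under }\D_\theta,\qquad
\E|f(x)|=O(\sqrt\epsilon)\ \text{ under }\D'_a .
\end{equation}
The expectations include the choice of $\theta$ and $a$.

\begin{remark}[Random feature maps]\label{rem:random}
Our proofs use accuracy only on average over $\theta$ and $a$, and the excess loss on these distributions is nonnegative. If $\phi$ is random and accuracy holds in expectation over $\phi$, Markov's inequality shows that the conclusions of Theorems~\ref{thm:main} and~\ref{thm:square} hold for $90\%$ of the draws of $\phi$.
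\end{remark}

\subsection{Tools}

We state two standard tools in the form that we need, and prove them in Appendix~\ref{sec:missing}. Put
\[
\Gamma(p)=e\,p\,(4c+2\log(1/p))^c,\qquad \Gamma(0)=0 .
\]
Both $\Gamma(p)$ and $\Gamma(p)^2/p$ are increasing on $(0,1]$.

\begin{lemma}[Level inequalities]\label{lem:level}
\leavevmode
\begin{enumerate}
\item Let $Q$ be a polynomial of degree at most $c$ in uniform signs or standard Gaussians. For any event $F$ on the same probability space, $\E[\mathbf 1_FQ^2]\le\Gamma(\Pr[F])\,\E Q^2$.
\item If $h:X\to\R$ is nonzero with probability $p$, then $\|\Pi h\|_2^2\le\Gamma(p)\|h\|_2^2$.
\item For all $h:X\to\R$ and $q\ge2$, we have $\|\Pi h\|_2\le q^{c/2}\|h\|_1^{1-2/q}\|h\|_2^{2/q}$.
\end{enumerate}
\end{lemma}

The \emph{score} of an observation is the gradient in $\theta$ of the logarithm of its density, given the earlier observations. An example from $\D_\theta$ has score $\tanh(z/2)\chi(x)$, whose squared norm is at most $N$.

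\begin{lemma}[Information needed for learning]\label{lem:info}
Consider a finite sequence of observations whose conditional densities are continuously differentiable in $\theta$, and whose scores $\xi_i$ have conditional mean zero. If a predictor $f$ computed from them satisfies $\E\|f-P_\theta\|_1=o(1)$, then $\sum_i\E\|\xi_i\|^2\ge N^2$. In particular, such a predictor needs at least $N$ examples.
\end{lemma}

\section{Related Work}\label{sec:related}

\paragraph{Sparse activation.}
Song, Yang and Zhang \cite{syz21} combined shifted ReLU with half-space reporting to minimize the training loss. Yang et al.\ \cite{yjz23} gave convergence and generalization bounds for large biases. Alman et al.\ \cite{als23} proved a lower bound, conditional on SETH, for detecting the firing neurons. Our bounds are unconditional and charge nothing for detection. Other work studies the expressive power \cite{bdp22,b25}, learnability \cite{adkm24} and statistical complexity \cite{lsj26,gnr26} of sparse models. We know of no earlier lower bound on the product of examples and active parameters for these polynomials under arbitrary gating.

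\paragraph{Lower bound techniques.}
Random polynomials are the usual hard targets for kernel methods \cite{gmmm21}, and related targets give statistical query bounds \cite{vw19}. Removing the frequently used coordinates and bounding the rest by a norm follows the spectral method for range searching with bounded coefficients \cite{c98,l14}. The bias--variance decomposition of SGD is standard; see \cite{zwb21}, where the step size is assumed small. The proof of Theorem~\ref{thm:oracle} adapts the Fisher information method of Barnes, Han and \"Ozg\"ur \cite{bho20} for estimation under communication constraints, with activations in the role of bits. Related oracle lower bounds for convex optimization appear in \cite{abrw12,acmt21}.

\section{Proof of the Lower Bounds for SGD}\label{sec:sgd}

Every feature map has density
\begin{equation}\label{eq:markov}
p=\min\{1,\,100(k+1)/N\},
\end{equation}
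because $\sum_jp_j=k$. For this $p$, the bound $n=\wt\Omega(N/p)$ gives $W=\wt\Omega(N^2)$. In Theorem~\ref{thm:square} this argument applies when $k\le N$, and for $k>N$ the bound $n\ge N$ suffices. So in both theorems we only need to bound $n$.

\subsection{Absolute Loss}

We first show that the growth of the weights is determined by the step size, up to the size of the predictions.

\begin{lemma}[Growth of the weights]\label{lem:growth}
Run SGD with the absolute loss on a fixed distribution $\D$ from Definition~\ref{def:hard}. With $x$ a fresh input from $\D$, let
\[
A_\D=\E\|\phi(x)\|^2,\qquad \mu_t=\E|f_{v_t}(x)|,\qquad \bar\mu=\frac1{T+1}\sum_{t=0}^T\mu_t .
\]
Then $\big|\E\|v_t\|^2-\eta^2tA_\D/b\big|\le8\eta T\bar\mu$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $\bar g_u=\E[g_u\mid v_{u-1}]$. Since $\ell'=\pm1$ almost surely,
\[
\E\|g_u\|^2=A_\D/b+(1-1/b)\E\|\bar g_u\|^2,\qquad |\langle\bar g_u,v\rangle|\le\E_x|f_v(x)|\ \text{ for all }v .
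\]
Expanding $\|v_{u-1}-\eta g_u\|^2$ and summing over $u$ gives
\[
\E\|v_t\|^2-\frac{\eta^2tA_\D}{b}=\sum_{u=1}^t\Big(\eta^2(1-1/b)\E\|\bar g_u\|^2-2\eta\,\E\langle\bar g_u,v_{u-1}\rangle\Big).
\]
We have $|\E\langle\bar g_u,v_{u-1}\rangle|\le\mu_{u-1}$ and
\[
\eta\,\E\|\bar g_u\|^2=\E\langle\bar g_u,v_{u-1}-v_u\rangle\le\mu_{u-1}+\mu_u .
\]
So the sum is at most $4\eta(T+1)\bar\mu\le8\eta T\bar\mu$ in absolute value.
\end{proof}

Next, we use the distributions $\D'_a$ to bound the step size. Let $A=\E_{x\in X}\|\phi(x)\|^2$.

\begin{lemma}[Accuracy bounds the step size]\label{lem:step}
If the output of SGD satisfies \eqref{eq:l1}, then $\eta A\le b$.
\end{lemma}

\begin{proof}
Fix $a$ and let $\D=\D'_a$. The vector $v_t$ is a sum of terms $\pm(\eta/b)\phi(x_{u,i})$. Taking its inner product with $v_t$ gives
\[
\|v_t\|^2\le\frac\eta b\sum_{u\le t}\sum_{i\le b}|f_{v_t}(x_{u,i})| .
\]
If no point of $X_a$ occurs more than $2n/s$ times among the $n$ examples, the right side is at most $2\eta T\,\E_x|f_{v_t}(x)|$. By the Chernoff bound, this condition fails with probability at most $se^{-n/(3s)}$. We always have $\|v_t\|^2\le\eta^2T^2sA_\D$, because $\|\phi(x)\|^2\le sA_\D$ on $X_a$.

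Lemma~\ref{lem:info} gives $n\ge N\ge\binom s2$, so $ns^2e^{-n/(3s)}\le1/4$ for large $s$. Hence
\[
\E\|v_t\|^2\le2\eta T\mu_t+\frac{\eta^2TA_\D}{4b}.
\]
Combine this with Lemma~\ref{lem:growth} and average over $t\in\{0,\dots,T\}$:
\[
\frac{\eta^2TA_\D}{2b}\le10\eta T\bar\mu+\frac{\eta^2TA_\D}{4b}.
\]
Thus $\eta A_\D\le40b\bar\mu$. Now average over $a$. Each row defining $X_a$ is uniform on $X$, so $\E_aA_\D=A$. By \eqref{eq:l1}, $\E_a\bar\mu=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $p\ge1/N$, we may assume $n\le N^2$. Run SGD on $\D_\theta$ with random $\theta$. Let $f_v$ be the output, and let $h=f_v-P_\theta$.

By \eqref{eq:l1}, $\E_\theta\bar\mu\le2$. Lemmas~\ref{lem:growth} and~\ref{lem:step} then give $\E\|v\|^2\le17\eta T$, and so
\begin{equation}\label{eq:norm}
A\,\E\|v\|^2\le17n .
\end{equation}

We next show that $\Pi h$ is small. Since $\|f_v\|_2^2\le A\|v\|^2$, we have $\E\|h\|_2\le1+\sqrt{17n}\le6N$. Apply part 3 of Lemma~\ref{lem:level} with $q=\log s$, followed by H\"older's inequality and \eqref{eq:l1}:
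\[
\E\|\Pi h\|_2\le q^{c/2}(\E\|h\|_1)^{1-2/q}(\E\|h\|_2)^{2/q}=O(q^{c/2}\sqrt\epsilon)=o(1).
\]
Here we used $(N/\sqrt\epsilon)^{2/q}=O(1)$.

Let $J=\{j:p_j>p\}$, so that $|J|\le N/100$. Let $\theta^\perp$ be the component of $\theta$ orthogonal to all $\Pi\phi_j$ with $j\in J$. Since $\theta=\sum_jv_j\Pi\phi_j-\Pi h$,
\[
\|\theta^\perp\|^2=-\langle\theta^\perp,\Pi h\rangle+\sum_{j\notin J}v_j\langle\theta^\perp,\Pi\phi_j\rangle .
\]
The left side has expectation at least $0.99\nu$. By part 2 of Lemma~\ref{lem:level},
\[
\sum_{j\notin J}\E\langle\theta^\perp,\Pi\phi_j\rangle^2\le\frac\nu N\sum_{j\notin J}\|\Pi\phi_j\|_2^2\le\frac{\nu\,\Gamma(p)A}{N}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:norm} now give
\[
0.99\nu\le o(1)+\sqrt{17\nu\,n\,\Gamma(p)/N}.
\]
Hence $n=\Omega(N/\Gamma(p))=\wt\Omega(N/p)$.
\end{proof}

\subsection{Squared Loss}

Let $K_x=\langle\phi(x),\phi(\cdot)\rangle$, and define the kernel operator
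\[
\K h=\E_x[h(x)K_x]=\sum_j\langle h,\phi_j\rangle\phi_j .
\]
Since $\langle h,K_x\rangle=(\K h)(x)$, we have $\E_x[K_x\otimes K_x]=\K^2$. For the squared loss, the error $e_t=f_{v_t}-P_\theta$ satisfies
\[
e_t=e_{t-1}-\frac\eta b\sum_i(e_{t-1}(x_{t,i})-z_{t,i})K_{x_{t,i}}=(I-\eta\K)e_{t-1}+\zeta_t,
\]
where $\zeta_t$ has mean zero given $\theta$ and the past. Therefore
\begin{equation}\label{eq:bv}
\E\|e_t\|_2^2=\E\|(I-\eta\K)^tP_\theta\|_2^2+\sum_{l=0}^{t-1}\E\|(I-\eta\K)^l\zeta_{t-l}\|_2^2 .
\end{equation}
We bound both terms with no restriction on $\eta$. Put $h_1(u)=u/(1+u)$ and $h_2(u)=u^2/(1+u)$.

\begin{lemma}[Bias and variance]\label{lem:bv}
If $\E\|e_t\|_2^2=o(1)$ for some $t\in[T]$, then
\[
\tr\big(\Pi\,h_1(t\eta\K)\big)\ge(1/3-o(1))N\qquad\text{and}\qquad \tr h_2(t\eta\K)\le n .
\]
\end{lemma}

\begin{proof}
The first term of \eqref{eq:bv} equals $(\nu/N)\tr(\Pi(I-\eta\K)^{2t})$. For all $u\ge0$,
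\[
1-(1-u)^{2t}\le\min\{1,2tu\}\le3h_1(tu).
\]
This proves the first claim.

Each $\zeta_{t'}$ is the sum of $(\eta/b)\sum_iz_{t',i}K_{x_{t',i}}$ and a term that does not depend on these noise variables. Since $\E z^2=\pi^2/3\ge2$, the second term of \eqref{eq:bv} is at least
\[
\frac2b\sum_u u^2\sum_{l=0}^{t-1}(1-u)^{2l},
\]
where $u$ ranges over the eigenvalues of $\eta\K$. If $u\ge1$, the summand is at least $u^2\ge h_2(tu)/t$. If $0<u<1$, then $(1-u)^{2t}\le1/(1+tu)$, so the summand equals
\[
u\,\frac{1-(1-u)^{2t}}{2-u}\ge\frac{h_2(tu)}{2t}.
\]
Thus $\tr h_2(t\eta\K)\le bt\,\E\|e_t\|_2^2\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Lemma~\ref{lem:info} gives $n\ge N$. Some $t$ has $\E\|e_t\|_2^2=o(1)$, and $t\ne0$ because $\E\|e_0\|_2^2=\nu$. Put $\sigma_j=t\eta\|\phi_j\|_2^2$.

The numbers $\sigma_j$ form the diagonal of the matrix $(t\eta\langle\phi_i,\phi_j\rangle)_{i,j}$, which has the same nonzero eigenvalues as $t\eta\K$. The function $h_2$ is convex and vanishes at $0$. Jensen's inequality and Lemma~\ref{lem:bv} give
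\begin{equation}\label{eq:diag}
\sum_jh_2(\sigma_j)\le\tr h_2(t\eta\K)\le n .
\end{equation}

Let $J=\{j:p_j>p\}$. Write $t\eta\K=B_0+B_1$, where $B_0$ collects the features in $J$. The operator
\[
h_1(B_0+B_1)-h_1(B_1)=(I+B_1)^{-1}-(I+B_0+B_1)^{-1}
\]
has rank at most $|J|$ and eigenvalues in $[0,1]$. Also $h_1(B_1)\preceq B_1$. By Lemmas~\ref{lem:bv} and~\ref{lem:level},
\[
(1/3-o(1))N\le|J|+\tr(\Pi B_1)\le\frac N{100}+\sum_{j\notin J}\Gamma(p_j)\sigma_j .
\]
Solving $\sigma^2=h_2(\sigma)(1+\sigma)$ for $\sigma$ shows that $\sigma\le h_2(\sigma)+\sqrt{h_2(\sigma)}$. Since $\Gamma(p)^2/p$ is increasing, $\sum_{j\notin J}\Gamma(p_j)^2\le k\,\Gamma(p)^2/p$. So \eqref{eq:diag} and the Cauchy--Schwarz inequality give
\[
N/4\le\Gamma(p)\,n+\Gamma(p)\sqrt{nk/p}.
\]
One of the two terms is at least $N/8$. Hence $n=\wt\Omega(\min\{N/p,\,N^2/(pk)\})$.
\end{proof}

\subsection{Shifted ReLU}

\begin{lemma}[Density of shifted ReLU]\label{lem:reludensity}
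If $m\le N^{O(1)}$ and $0\le b_0=O(\sqrt{\log N})$, then with probability $1-o(1)$ the shifted ReLU features have density $O(e^{-b_0^2/2})=\wt O(p_0)$.
\end{lemma}

\begin{proof}
By the chi-square tail bound, with probability at least $1-me^{-\sqrt s/8}$ every $r$ satisfies $\sum_{i\le s}w_{r,i}^2\le s(1+s^{-1/4})$. Hoeffding's inequality then gives
\[
\Pr_{x\in X}[\langle w_r,x\rangle>b_0]\le\exp\Big(-\frac{b_0^2}{2(1+s^{-1/4})}\Big)=O(e^{-b_0^2/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
By Lemma~\ref{lem:reludensity}, the density is $O(m^{-1/5})$ with probability $1-o(1)$. Theorem~\ref{thm:main} and Remark~\ref{rem:random} give $n=\wt\Omega(m^{1/5}N)$.

At most $ms+1$ coordinates of $\phi$ are ever nonzero on $X$. If $ms+1\le N/100$, then $\phi$ has density $1/N$, and $n=\wt\Omega(N^2)$. Otherwise $m=\Omega(N^{1-1/c})$, and the first bound gives $n=\wt\Omega(N^{6/5-1/(5c)})$.

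For the squared loss, $R^2/d=1/s$ implies $k\le ms+1=\wt O(N)$. Theorem~\ref{thm:square} then gives the same bounds.
\end{proof}

\section{Proof of the Lower Bound for Adaptive Training}\label{sec:oracle}

For a query function $\psi$, let $\wt\psi$ be its unbiased random rounding to the two nearest powers of two with the same sign. Zero stays zero. Thus $\wt\psi$ takes at most $4N+2$ nonzero values. We first bound the information in one rounded value.

\begin{lemma}[Information in one rounded value]\label{lem:one}
Let $(x,y)\sim\D_\theta$, $\pi_\omega=\Pr[\wt\psi(x,y)=\omega]$ and $\pi_*=\Pr[\psi(x,y)\ne0]$. The score $\xi$ of the observation $\wt\psi(x,y)$ satisfies
\[
\E\|\xi\|^2\le\Gamma(\pi_*)+\sum_{\omega\ne0}\Gamma(\pi_\omega).
\]
\end{lemma}

\begin{proof}
Let $F$ be an event determined by $\wt\psi(x,y)$, and let $u\in\R^N$ be a unit vector. By the Cauchy--Schwarz inequality and part 1 of Lemma~\ref{lem:level},
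\[
\langle\nabla_\theta\Pr[F],u\rangle^2=\big(\E[\mathbf 1_F\tanh(z/2)P_u(x)]\big)^2\le\Pr[F]\,\Gamma(\Pr[F]).
\]
Now $\E\|\xi\|^2=\sum_\omega\|\nabla\pi_\omega\|^2/\pi_\omega$, summed over the values of positive probability. So the term for $\omega$ is at most $\Gamma(\pi_\omega)$.

It remains to bound the term for $\omega=0$. If $\pi_*\ge1/2$, then $\Gamma(\pi_0)\le\Gamma(\pi_*)$. Otherwise we use $\nabla\pi_0=-\nabla\pi_*$, and the term is at most $\pi_*\Gamma(\pi_*)/\pi_0\le\Gamma(\pi_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The oracle answers $(\psi,b)$ by averaging $\wt\psi$ over $2b$ fresh examples. We have $|\wt\psi|\le2|\psi|$, and $|\wt\psi|$ has conditional mean $|\psi|$. So $\E\wt\psi^2\le2\E\psi^2$, and the oracle is valid.

Suppose that the batch sizes sum to at most $N^C$. The output is a function of the algorithm's own randomness and at most $2N^C$ rounded values. We pad this sequence to a fixed length with constants. By \eqref{eq:l1} and Lemma~\ref{lem:info}, the scores satisfy $\sum_i\E\|\xi_i\|^2\ge N^2$.

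For every $u\in[0,1]$,
\[
\Gamma(u)\le O(u\log^cN)+N^{-C-1},
\]
as one sees by treating $u\ge N^{-C-2}$ and $u<N^{-C-2}$ separately. Apply Lemma~\ref{lem:one} conditionally on $\theta$ and the past. Each rounded value for a query $\psi$ contributes at most $O(\Pr[\psi\ne0]\log^cN)+O(N^{-C})$. Summing over the $2b$ values of each query, and over the queries, gives
\[
N^2\le O(\log^cN)\cdot\E[\text{total work}]+O(1).
\]
So the expected work is $\Omega(N^2/\log^cN)$ for some $\theta$.
\end{proof}

\section{Proof of Tightness}\label{sec:tight}

\subsection{Shifted ReLU}

We follow the random feature argument of \cite{d20} and keep track of the shift.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\He_l$ be the monic Hermite polynomials, and let $\He_\beta(w)=\prod_i\He_{\beta_i}(w_i)$. For $w\sim\mathcal N(0,I_d)$ and unit $x$, the generating function gives
\[
\E[\He_\beta(w)\mid\langle w,x\rangle]=x^\beta\He_{|\beta|}(\langle w,x\rangle).
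\]
Let $\gamma_l=\E[\mathbf 1[g>b_0]\He_l(g)]$ with $g\sim\mathcal N(0,1)$. If $b_0$ is large enough, then $\He_l\ge1$ on $[b_0,\infty)$ for all $l<c$, and so $\gamma_l\ge p_0$.

Fix $P=\sum_\alpha a_\alpha x^\alpha\in\mathcal P_c^M$. For each $\alpha\ne0$, choose a standard basis vector $\mathbf e_\alpha$ such that $\alpha-\mathbf e_\alpha$ has nonnegative entries. Define
\[
u(w)=\sum_{\alpha\ne0}\frac{a_\alpha}{\gamma_{|\alpha|-1}}\He_{\alpha-\mathbf e_\alpha}(w)\,\mathbf e_\alpha .
\]
Then $\E_w[\mathbf 1[\langle w,x\rangle>b_0]\langle u(w),x\rangle]=P(x)-a_0$. The terms of $u$ are orthogonal, so $\E\|u(w)\|^2\le c!\,p_0^{-2}\sum_{\alpha\ne0}a_\alpha^2$.

Let $v^*$ have blocks $u(w_r)/\sqrt m$ and last coordinate $a_0/\sqrt{p_0}$. Then $\E f_{v^*}(x)=P(x)$ and $\E\|v^*\|^2\le c!\,M^2/p_0^2$. Apply part 1 of Lemma~\ref{lem:level} to the polynomial $w\mapsto\langle u(w),x\rangle$, and then use $R$-boundedness:
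\[
\E(f_{v^*}(x)-P(x))^2\le\frac{\Gamma(p_0)}m\,\E\langle u(w),x\rangle^2\le\frac{c!\,\Gamma(p_0)M^2R^2}{p_0^2\,d\,m}.
\]

For a minibatch or a valid oracle, $g_t$ is an unbiased subgradient and $\E[\|g_t\|^2\mid\phi]\le2\E_x\|\phi(x)\|^2$. The right side has mean $4p_0$. The standard bound for SGD on a convex objective \cite[Chapter 14]{sb14} states that the output $f$ satisfies
\[
\E\mathcal L_\D(f)\le\E\mathcal L_\D(f_{v^*})+\frac{\E\|v^*\|^2}{2\eta T}+\frac\eta2\max_t\E\|g_t\|^2 .
\]
Since the loss is $1$-Lipschitz,
\[
\E\mathcal L_\D(f)-\mathcal L_\D(P)\le\sqrt{\frac{c!\,\Gamma(p_0)M^2R^2}{p_0^2\,d\,m}}+\frac{c!\,M^2}{2\eta Tp_0^2}+2\eta p_0 .
\]
Take $\eta=\epsilon/(6p_0)$, $T\ge9\,c!\,M^2/(p_0\epsilon^2)$ and $m\ge9\,c!\,\Gamma(p_0)M^2R^2/(p_0^2d\epsilon^2)$. Each term is then at most $\epsilon/3$.
\end{proof}

\subsection{Large Step Sizes}

We now show that the factor $\min\{1,N/k\}$ in Theorem~\ref{thm:square} is necessary.

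\begin{proposition}[Hashed features]\label{prop:hash}
Let $r\in[N]$, and let $p\in[1/N,1]$ be a power of two. There is a feature map with $k=rN$ and all $p_j=p$ on which SGD with $b=1$ reaches expected excess squared loss $O(\epsilon^2)$, on every $\D_\theta$, in $\wt O(N+N^2/(pk))$ iterations.
\end{proposition}

\begin{proof}
View subsets of $[s]$ as elements of $\mathbb F_2^s$. For each $S$ of size $c$ and each $l\in[r]$, choose a subspace $V_{S,l}$ of size $1/p$. We require that the sets $S+U$, over all $(S,l)$ and $0\ne U\in V_{S,l}$, be distinct and have size other than $c$. Independent random subspaces violate this with probability at most $k^2p^{-2}/(2^s-1)<1$, so a valid choice exists.

The values $(\chi_U(x))_{U\in V_{S,l}}$ partition $X$ into $1/p$ cells of equal size. For each cell $Y$, include the feature $(rp)^{-1/2}\chi_S\mathbf 1_Y$. Then
\[
K_x(x')=\frac1r\sum_{S,l}\sum_{U\in V_{S,l}}\chi_{S+U}(x)\chi_{S+U}(x').
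\]
So $\K$ has eigenvalue $1$ on the range of $\Pi$. It has fewer than $rN/p$ other nonzero eigenvalues, all equal to $1/r$. Every $x$ satisfies $\|K_x\|_2^2\le\kappa:=N+N/(pr)$.

For $\eta\le1$, equation \eqref{eq:bv} with $\theta$ fixed gives
\[
\E\|e_t\|_2^2\le(1-\eta)^{2t}+\eta^2\kappa\sum_{u<t}\big(\E\|e_u\|_2^2+4\big).
\]
Recall the normalization $\epsilon=\log^{-c-1}s$. Take $\eta=\epsilon^4/\kappa$ and $T=\lceil\kappa/\epsilon^6\rceil=\wt O(\kappa)$, so that $\eta^2\kappa T\le2\epsilon^2$. By induction, $\E\|e_t\|_2^2\le(1-\eta)^{2t}+12\epsilon^2\le2$ for $t\le T$. The average over $t$ is at most $1/(\eta T)+12\epsilon^2\le13\epsilon^2$.
\end{proof}

In this example $\eta\|\phi(x)\|^2=\wt\Theta(\min\{r,1/p\})$, which can be polynomially large. An analysis that assumes the usual stability condition $\eta\|\phi(x)\|^2\le2$ would miss it.

\section{Conclusion}\label{sec:conclusion}

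Sparse activation lowers the cost of an SGD iteration, but for bounded-norm polynomials it raises the number of iterations in proportion. In the models studied here, the optimal work is $\wt\Theta(M^4/\epsilon^4)$, and a dense network attains it.

The results have three limitations. First, work bounds the running time of implementations that touch every active parameter, such as that of \cite{qsy23}. It does not restrict algebraic shortcuts such as fast matrix multiplication. Second, Theorems~\ref{thm:main} and~\ref{thm:square} concern fixed features and a constant step size, while Theorem~\ref{thm:oracle} does not cover methods that rely on correlations between gradient coordinates. Third, the hard inputs are uniform on a cube, so the results do not exclude gains on clustered data.

\appendix
\section{Missing Proofs}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lem:level}}

We use hypercontractivity \cite[Chapters 9 and 11]{o14}: for $q\ge2$, a polynomial $Q$ of degree at most $c$ in uniform signs or standard Gaussians satisfies $\|Q\|_q\le(q-1)^{c/2}\|Q\|_2$.

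For part 1, let $p=\Pr[F]>0$ and $q=4c+2\log(1/p)$. Then $p^{-2/q}\le e$, and H\"older's inequality gives
\[
\E[\mathbf 1_FQ^2]\le p^{1-2/q}\|Q\|_q^2\le e\,p\,q^c\|Q\|_2^2 .
\]

For the other parts, write $\|\Pi h\|_2=\langle h,Q\rangle$ with $Q$ a unit vector in the range of $\Pi$. Part 2 follows from part 1 and the inequality $\langle h,Q\rangle^2\le\|h\|_2^2\,\E[\mathbf 1_{h\ne0}Q^2]$. Part 3 follows from
\[
\langle h,Q\rangle\le\|h\|_{q/(q-1)}\|Q\|_q,\qquad \|h\|_{q/(q-1)}\le\|h\|_1^{1-2/q}\|h\|_2^{2/q}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

This is an application of the van Trees inequality \cite{gl95}. Any randomness used to compute $f$ counts as an observation with score zero.

Let $\hat\theta$ minimize $\|f-P_{\hat\theta}\|_1$ over $[-N^{-1/2},N^{-1/2}]^N$. Part 3 of Lemma~\ref{lem:level} with $q=4$ shows that $\|Q\|_2\le4^c\|Q\|_1$ on the range of $\Pi$. Hence $\|\hat\theta-\theta\|\le2\cdot4^c\|f-P_\theta\|_1$. Since also $\|\hat\theta-\theta\|\le2$, we get $\E\|\hat\theta-\theta\|^2=o(1)$.

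We may assume that $\sum_i\E\|\xi_i\|^2$ is finite. Let $\rho$ be the joint density of $\theta$ and the observations. It vanishes when $\theta$ is on the boundary of its cube, so integration by parts in each coordinate of $\theta$ gives
\[
\E\langle\hat\theta-\theta,\nabla_\theta\log\rho\rangle=N .
\]
The vector $\nabla_\theta\log\rho$ is the sum of the score of the prior and the scores $\xi_i$. These terms are orthogonal, because each $\xi_i$ has mean zero given $\theta$ and the past. Each coordinate of the prior has Fisher information $\pi^2N$. By the Cauchy--Schwarz inequality,
\[
N^2\le\E\|\hat\theta-\theta\|^2\Big(\pi^2N^2+\sum_i\E\|\xi_i\|^2\Big).
\]
So $\sum_i\E\|\xi_i\|^2\ge N^2$ for large $s$. One example contributes at most $N$ to this sum, which gives the last claim. \qed

\end{document}
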